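\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SSI}{\operatorname{SSI}}
\newcommand{\Bz}{\operatorname{Bz}}
\newcommand{\nBz}{\widehat{\operatorname{Bz}}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sg}{\mathcal{S}}

\begin{document}

\title{The number of players needed in the inverse power index problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a desired power distribution assigns positive power to only $k$ committee members. Additional members may help to approximate it, although all the power they receive counts as an error. We study how many of them are needed for simple games, the $\Vert\cdot\Vert_1$-distance, and the normalized Banzhaf or the Shapley-Shubik index. The best game with $s\ge1$ additional players is within a factor $1+k/s$ of the infimum over committees of all sizes. Examples show that a factor $1+(1-o(1))k/s$ is unavoidable as $k$ and $s$ both tend to infinity. The upper bound rests on an Alon-Edelman type inequality with constant $2+2k/s$. Without additional players, we prove such an inequality for the Shapley-Shubik index with constant $k+2$, within each of the classes of simple, complete, and weighted games. This constant is optimal for even $k$ and within $1$ of the optimum for odd $k\ge 3$.
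\end{abstract}

\maketitle

\section{Introduction}
\noindent
Think of a council of $k$ members who have agreed on the share of influence that each of them should have. Finding a voting rule whose power vector is as close as possible to these shares is the inverse power index problem. For a fixed number of players it can be solved by integer linear programming, see e.g.\ \cite{Ku12,KN14}, and for weighted games there are algorithms with additive error guarantees, see e.g.\ \cite{DDS17,OS11}. The designer may also admit auxiliary players, such as a chair who breaks certain ties. They are meant to have no power, but giving them a little can reduce the total error. Since their number is unbounded, a computation for a fixed committee size does not by itself show what is achievable.

The known link between small and large committees is due to Alon and Edelman \cite{AE10}. If all but $k$ players together have normalized Banzhaf power $\varepsilon<\frac1{k+1}$, then the Banzhaf vector is close to that of a $k$-player game. Kurz \cite{Ku16} improved the distance to $(2k+2)\varepsilon$ and developed a framework for other indices. His bound implies that, for a target supported on $k$ players, the best $k$-player game is within a factor $k+2$ of every larger game. For the target $(\frac34,\frac14,0,\dots)$ this certifies an error of at least $\frac18$, while computations suggest about $0.378$. He asked for worst-case examples and left the Shapley-Shubik index open; see also \cite[Section~4]{Ku14}, where a bound for this index is conjectured.

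We show that the loss of a factor of order $k$ is unavoidable when comparing with $k$-player games, and that it disappears when comparing with slightly larger simple games. For both indices, $k+s$ players, $s\ge1$, suffice to come within $(2+2k/s)\varepsilon$ of the given power vector. So doubling the committee replaces $2k+2$ by $4$. For targets supported on $k$ players, the best simple game on $k+s$ players is optimal up to a factor $1+k/s$. The term $k/s$ has the right leading constant as $k,s\to\infty$. Thus order $k/\delta$ auxiliary players are sufficient, and in the worst case necessary, for a small relative error $\delta$ when $k\ge2$. For the Shapley-Shubik index without auxiliary players we obtain the constant $k+2$, which is exactly optimal for even $k$. Here the approximating game can be chosen complete or weighted whenever the given game is. The $k$-rounding used in \cite{AE10,Ku16} would need an exponential constant for this index.

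Several ingredients come from earlier work. Reduced games and edge-isoperimetry were used in \cite{AE10}. The comparison of monotone families with lexicographic ones under biased measures, by means of the Kruskal-Katona theorem, follows Ellis, Keller, and Lifshitz \cite{EKL19}. Random identifications of players were used to study Shapley values, for a different purpose, in \cite{BGS21}. Our examples extend the extremal games of \cite{Ku18} from one passer to several.

Section~\ref{sec_games} fixes the notation. Section~\ref{sec_upper} contains the upper bounds and their application to the inverse problem, and Section~\ref{sec_lower} the lower bounds. We close with open questions in Section~\ref{sec_conclusion}. Two technical lemmas are proved in Appendix~\ref{sec_details}.

\section{Voting games and power indices}
\label{sec_games}
We write $[n]=\{1,\dots,n\}$, $(k,n]=[n]\setminus[k]$, and $x^+=\max\{x,0\}$.

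\begin{definition}
A \emph{monotone game} on a finite set $N$ is a function $v:2^N\to\{0,1\}$ with $v(S)\le v(T)$ for $S\subseteq T$. It is \emph{simple} if it is not constant. A simple game is \emph{complete} if any two players can be named $i,j$ so that $v(S+i)\ge v(S+j)$ for all $S\subseteq N\setminus\{i,j\}$. It is \emph{weighted}, written $[q;w_1,\dots,w_n]$, if there are $q>0$ and $w_i\ge0$ such that $v(S)=1$ exactly when $\sum_{i\in S}w_i\ge q$. The set of simple games on $[n]$ is denoted by $\Sg_n$.
\end{definition}

\begin{definition}
The \emph{absolute Banzhaf index} $\Bz_i(v)$ is the average of $v(S+i)-v(S)$ over $S\subseteq N-i$, and $\nBz(v)=\Bz(v)/\Vert\Bz(v)\Vert_1$. Now let the players arrive at independent uniform times in $[0,1]$, and call the player whose arrival makes the coalition winning the \emph{pivot}. The \emph{Shapley-Shubik index} $\SSI_i(v)$ is the probability that $i$ is the pivot, cf.\ \cite{Ow72}.
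\end{definition}

Throughout, $P$ stands for $\nBz$ or $\SSI$. Adding null players does not affect these indices, so we pad vectors with zeros and regard $\Sg_n$ as a subset of $\Sg_{n+1}$. A \emph{power distribution} is a nonnegative vector with finite support and sum $1$. For two of them and any set $S$ we have
\begin{equation}
\label{eq_tv}
\Vert x-y\Vert_1=2\sum_i(x_i-y_i)^+\ge2\,\Big|\sum_{i\in S}(x_i-y_i)\Big|.
\end{equation}

\begin{definition}
Fix $k\ge1$. The players in $[k]$ are \emph{major}, and all others are \emph{minor}. For $A\subseteq[k]$, the \emph{reduced game} $v_A$ on the minor players is given by $v_A(T)=v(A\cup T)$. We set
$$
\varepsilon(v)=\sum_{i>k}P_i(v)\qquad\text{and}\qquad\loss(v,u)=\sum_{i=1}^k\big(P_i(v)-P_i(u)\big)^+.
$$
\end{definition}

Our constructions may produce a constant game $u$, for which we put $P(u)=0$. Then $\loss(v,u')\le\loss(v,u)$ for every simple game $u'$. So, to bound the loss, it suffices to construct a monotone game.

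\begin{definition}
Give $t$ ordered players the weights $2^{t-1},\dots,2,1$. For $0\le r\le2^t$, the \emph{lexicographic game} $L_r$ is the monotone game in which exactly the $r$ heaviest coalitions win.
\end{definition}

For a monotone game $g$, let $F_g(p)$ be the probability of a winning coalition if each player joins independently with probability $p$.

\section{Alon-Edelman type bounds with auxiliary players}
\label{sec_upper}
We first state the two upper bounds. Put
$$
f^{\nBz}(k,s)=\frac ks\quad\text{for }s\ge1,\qquad f^{\SSI}(k,s)=\frac k{s+2}\quad\text{for }s\ge0.
$$

\begin{theorem}
\label{thm_main}
Let $k\ge1$, and let $P=\nBz$ and $s\ge1$, or $P=\SSI$ and $s\ge0$. For every simple game $v$, on any number of players, there is a game $u\in\Sg_{k+s}$ with
$$
\loss(v,u)\le f^P(k,s)\,\varepsilon(v)\qquad\text{and}\qquad\Vert P(u)-P(v)\Vert_1\le\big(2+2f^P(k,s)\big)\,\varepsilon(v).
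$$
\end{theorem}

The second inequality follows from the first by (\ref{eq_tv}), since the minor players lose at most $\varepsilon(v)$. For $s=0$ we can preserve the structure of the game as well.

\begin{theorem}
\label{thm_ssi}
Let $P=\SSI$, $1\le k<n$, and $v\in\Sg_n$. There is a game $u\in\Sg_k$ with
$$
\Vert\SSI(u)-\SSI(v)\Vert_1\le(k+2)\,\varepsilon(v).
$$
If $v$ is complete, then $u$ can be chosen complete. If $v$ is weighted, or an intersection of at most $d$ weighted games, then $u$ can be chosen with the same property.
\end{theorem}

\subsection{Applications}
For a power distribution $\sigma$ let
$$
d_m(\sigma)=\min_{u\in\Sg_m}\Vert P(u)-\sigma\Vert_1\qquad\text{and}\qquad d_\infty(\sigma)=\inf_m d_m(\sigma).
$$

\begin{theorem}
\label{thm_inverse}
Let $P,k,s$ be as in Theorem~\ref{thm_main}, let $\sigma$ be a power distribution, and let $\gamma=\sum_{i>k}\sigma_i$. Then
$$
d_{k+s}(\sigma)\le\big(1+f^P(k,s)\big)\big(d_\infty(\sigma)+2\gamma\big).
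$$
\end{theorem}
\begin{proof}
Let $v$ be a simple game, put $d=\Vert P(v)-\sigma\Vert_1$, and take $u$ from Theorem~\ref{thm_main}. By (\ref{eq_tv}) we have $2\varepsilon(v)\le d+2\gamma$ and
$$
\Vert P(u)-\sigma\Vert_1\le2\sum_{i\le k}\big(\sigma_i-P_i(v)\big)^++2\loss(v,u)+2\gamma\le d+2\gamma+2f^P(k,s)\,\varepsilon(v).
$$
Now take the infimum over $v$.
\end{proof}

For $\gamma=0$, a single exact computation on $k+\lceil k/\delta\rceil$ players therefore determines $d_\infty(\sigma)$ up to a factor $1+\delta$, however small $d_\infty(\sigma)$ is. As an example, take $P=\nBz$ and $\sigma=(\frac34,\frac14,0,\dots)$. The computation reported in \cite{Ku12,Ku16} gives $d_{11}(\sigma)\ge0.37846$. With $k=2$ and $s=9$ we obtain $d_\infty(\sigma)>0.309$, in place of $\frac18$.

\subsection{The Banzhaf index}
For a monotone game $g$ let $\mu(g)=F_g(\frac12)$ and $I(g)=\Vert\Bz(g)\Vert_1$. For a dyadic rational $\mu\in[0,1]$ let $\Phi(\mu)=I(L)$, where $L$ is a lexicographic game with $\mu(L)=\mu$. Such games differ only by null players. The edge-isoperimetric theorem of Harper, Lindsey, Bernstein, and Hart, see \cite{Ha76} or \cite[Theorem~1.1 and Proposition~1.5]{EKL19}, gives
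\begin{equation}
\label{eq_harper}
I(g)\ge\Phi(\mu(g))\qquad\text{and}\qquad I(g)\ge2\nu\log_2(1/\nu),\quad\text{where }\nu=\min\{\mu(g),1-\mu(g)\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm_main} for $P=\nBz$]
Let $\mu_0<\mu_1$ be consecutive multiples of $2^{-s}$, and let $L$ be lexicographic with $\mu_0<\mu(L)<\mu_1$. Fixing the votes of all but the first $s$ players of $L$ gives the lexicographic game of density $\mu_0$ or $\mu_1$. Averaging over the fixed votes shows that $I(L)\ge\min\{\Phi(\mu_0),\Phi(\mu_1)\}$.

Let $\rho:[0,1]\to[0,1]$ fix the multiples of $2^{-s}$ and map each interval $(\mu_0,\mu_1)$ to one endpoint at which $\Phi$ is smallest. Then $\rho$ is nondecreasing, and every monotone game $g$ satisfies
\begin{equation}
\label{eq_rho}
\Phi\big(\rho(\mu(g))\big)\le I(g)\qquad\text{and}\qquad\big|\rho(\mu(g))-\mu(g)\big|\le\min\{\nu,2^{-s}\}\le\frac{I(g)}{2s}.
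\end{equation}
The middle inequality holds because the first interval is mapped to $0$ and the last to $1$. The last inequality is immediate from (\ref{eq_harper}) if $\nu\le2^{-s}$. For $2^{-s}\le\nu\le\frac12$, concavity gives $2\nu\log_2(1/\nu)\ge\min\{2s2^{-s},1\}=2s2^{-s}$.

Define $u$ by letting $u_A$ be the lexicographic game on $(k,k+s]$ of density $\rho(\mu(v_A))$. Since these games form a chain and $\rho$ is nondecreasing, $u$ is monotone. For $i\le k$ we have
$$
\Bz_i(v)=2^{1-k}\Big(\sum_{A\ni i}\mu(v_A)-\sum_{A\not\ni i}\mu(v_A)\Big),\qquad\tau:=\sum_{j>k}\Bz_j(v)=2^{-k}\sum_AI(v_A),
$$
and likewise for $u$. So (\ref{eq_rho}) gives $|\Bz_i(u)-\Bz_i(v)|\le\tau/s$ and $\sum_{j>k}\Bz_j(u)\le\tau$.

Put $x=(\Bz_1(v),\dots,\Bz_k(v),\tau)$ and $y=(\Bz_1(u),\dots,\Bz_k(u),\tau)$. Both vectors are nonzero, as $\tau=0$ implies $x=y$. Since $\nBz_i(u)\ge y_i/\Vert y\Vert_1$ for $i\le k$, we conclude
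\[
\loss(v,u)\le\frac12\left\Vert\frac x{\Vert x\Vert_1}-\frac y{\Vert y\Vert_1}\right\Vert_1\le\frac{\Vert x-y\Vert_1}{\Vert x\Vert_1}\le\frac ks\,\varepsilon(v).\qedhere
\]
\end{proof}

\subsection{The Shapley-Shubik index without auxiliary players}
For the rest of this section let $P=\SSI$. A reduced game is now described by two numbers instead of one density.

\begin{definition}
\label{def_abpi}
For a monotone game $g$ let $\theta$ be the arrival time of its pivot, with $\theta=-\infty$ if $g\equiv1$ and $\theta=\infty$ if $g\equiv0$. Let $a,b\ge0$ be integers with $h=a+b\ge1$. Let $U_1<\dots<U_h$ be the ordered arrival times of $h$ further players, and put $U_0=0$, $U_{h+1}=1$. The \emph{$(a,b)$-profile} of $g$ consists of
$$
\alpha=\Pr[\theta<U_a]=\E F_g(U_a),\qquad\beta=\Pr[\theta>U_{a+1}]=1-\E F_g(U_{a+1}),\qquad\pi=1-\alpha-\beta.
$$
\end{definition}

For a monotone game $v$ and $A\subseteq[k]$, let $(\alpha_A,\beta_A,\pi_A)$ be the $(|A|,k-|A|)$-profile of $v_A$, and let $\omega_A=\binom k{|A|}^{-1}$. The order of the major players is independent of their ordered arrival times. Conditioning on this order gives, for $i\le k$,
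\begin{equation}
\label{eq_ssi}
\SSI_i(v)=\sum_{A\ni i}\frac{\omega_A\,\alpha_A}{|A|}-\sum_{A\not\ni i}\frac{\omega_A\,(1-\beta_A)}{k-|A|}\qquad\text{and}\qquad\varepsilon(v)=\sum_A\omega_A\pi_A.
\end{equation}
Indeed, if the major players up to and including $i$ form the set $A$, then $i$ is the pivot with probability $\alpha_A-(1-\beta_{A-i})$. Denoting the profiles for a second game $u$ by primes, we deduce
\begin{equation}
\label{eq_loss}
\loss(v,u)\le\sum_{A\ne\emptyset}\omega_A(\alpha_A-\alpha'_A)^++\sum_{A\ne[k]}\omega_A(\beta_A-\beta'_A)^+.
\end{equation}

The next lemma takes the place of edge-isoperimetry. It is proved in Appendix~\ref{sec_details}. Both inequalities are equalities if $g$ has a dictator and $a=b$.

\begin{lemma}
\label{lem_profile}
In the setting of Definition~\ref{def_abpi}, let $Z$ have the density $(h+1)\binom hap^a(1-p)^b$ on $[0,1]$, and put $z=\E F_g(Z)$. Then
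\begin{enumerate}
\item[(1)] $(h+1)\,\alpha\beta\le ab\,\pi$;
\item[(2)] $(1-z)\,\alpha+z\,\beta\le\frac h2\,\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_ssi}]
It suffices to achieve $\loss(v,u)\le\frac k2\varepsilon(v)$. For a game $u$ on $[k]$, the set $A$ contributes at most $\omega_A\alpha_A$ to (\ref{eq_loss}) if $u(A)=0$, and at most $\omega_A\beta_A$ if $u(A)=1$.

First define $u(A)=1$ if and only if $\alpha_A>\beta_A$. Adding a player to $A$, or replacing a member by a more desirable major player, does not decrease $\alpha_A$ and does not increase $\beta_A$. Moreover, $\alpha_\emptyset=0$ and $\alpha_{[k]}>0=\beta_{[k]}$. So $u$ is simple, and it is complete if $v$ is. Lemma~\ref{lem_profile}(2) gives $\min\{\alpha_A,\beta_A\}\le\frac k2\pi_A$, and the bound follows from (\ref{eq_ssi}).

For the remaining classes we use a random construction. Cut $[0,1]$ at $k+1$ independent uniform points into intervals $J_0,\dots,J_{k+1}$, and give each minor player a further independent uniform point. Those in $J_0$ always vote yes, those in $J_{k+1}$ always vote no, and those in $J_i$, $i\in[k]$, copy the vote of player $i$. This turns $v$ into a monotone game $u$ on $[k]$.

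The lengths of the intervals are exchangeable. Hence the length of $J_0\cup\bigcup_{i\in A}J_i$ is distributed like the $(|A|+1)$th cut point, that is, like $Z$ for $a=|A|$ and $h=k$. Thus $z_A:=\Pr[u(A)=1]=\E F_{v_A}(Z)$, and Lemma~\ref{lem_profile}(2) yields
$$
\E\loss(v,u)\le\sum_A\omega_A\big((1-z_A)\alpha_A+z_A\beta_A\big)\le\frac k2\,\varepsilon(v).
$$
Choose an outcome that meets this bound. If it is constant, let all minor players copy player $1$ instead, which gives a simple game with no larger loss.

In a weighted game, the construction transfers the weight of each copying player to the copied one and subtracts the weight of the permanent yes-voters from the quota. So $u$ is weighted. For an intersection, apply this to each constituent and discard those that become identically $1$.
\end{proof}

Both constructions respect the constant reduced games, so they give shortening functions in the sense of \cite{Ku16}.

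\subsection{The Shapley-Shubik index with auxiliary players}
We proceed in two steps. First we make all reduced games lexicographic at an arbitrarily small loss. Then we cut them off after $s$ players. The first step uses the following comparison, proved in Appendix~\ref{sec_details}.

\begin{lemma}
\label{lem_cross}
Let $g$ be a monotone game, $L$ a lexicographic game, and $1\le a\le c\le h$. If $\E F_L(U_a)\le\E F_g(U_a)$, then $\E F_L(U_c)\le\E F_g(U_c)$.
\end{lemma}

\begin{lemma}
\label{lem_compress}
Let $v$ be simple and $\eta>0$. For all sufficiently large $t$ there is a game $v'\in\Sg_{k+t}$ with $\loss(v,v')\le\eta$ such that every $v'_A$ is a lexicographic game on the players $k+1,\dots,k+t$, in this order.
\end{lemma}
\begin{proof}
Take $h=k$ and put $v'_A=L_{r(A)}$, where $r(\emptyset)=0$ and
$$
r(A)=\max\big\{r\,:\,\E F_{L_r}(U_{|A|})\le\alpha_A\big\}\qquad\text{for }A\ne\emptyset.
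$$
For $\emptyset\ne A\subseteq C\subseteq[k]$, Lemma~\ref{lem_cross} gives $\E F_{L_{r(A)}}(U_{|C|})\le\E F_{v_A}(U_{|C|})\le\alpha_C$. Hence $r(A)\le r(C)$, and $v'$ is monotone. The same lemma with $c=|A|+1$ gives $\beta'_A\ge\beta_A$ for $\emptyset\ne A\ne[k]$. Also $\beta'_\emptyset=1$.

The games $L_r$ and $L_{r+1}$ differ in one coalition. So for $A\neq\emptyset$ the maximality of $r(A)$ implies
$$
\alpha_A-\alpha'_A\le\E\big[\max\{U_{|A|},1-U_{|A|}\}^t\big],
$$
which tends to $0$ as $t\to\infty$. By (\ref{eq_loss}), so does the loss. Since $r(\emptyset)=0$ and $\alpha_{[k]}>0$, the game $v'$ is not constant for large $t$.
\end{proof}

\begin{lemma}
\label{lem_cut}
Let $t>s\ge0$, and let $v\in\Sg_{k+t}$ have lexicographic reduced games as in Lemma~\ref{lem_compress}. Then some $u\in\Sg_{k+s}$ satisfies $\loss(v,u)\le\frac k{s+2}\,\varepsilon(v)$.
\end{lemma}
\begin{proof}
Put $m=k+s$. In this proof $v_C$, $\omega_C$, and $(\alpha_C,\beta_C,\pi_C)$ are formed for $C\subseteq[m]$, with $m$ in place of $k$. The loss and $\varepsilon(v)$ still refer to $[k]$. Write $C=A\cup B$ with $A\subseteq[k]$ and $B\subseteq(k,m]$, and set
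$$
a=|A|,\quad b=k-a,\quad a'=|B|,\quad b'=s-a',\qquad x_C=\frac{a\,\alpha_C}{a+a'},\quad y_C=\frac{b\,\beta_C}{b+b'},
$$
where $0/0=0$. Call $C$ \emph{open} if $v_C$ is not constant. In that case $v_{A\cup B'}\equiv1$ for all $B'$ heavier than $B$, and $v_{A\cup B'}\equiv0$ for all lighter $B'$. In particular, each $A$ belongs to at most one open $C$.

If $C$ is not open, let $u(C)$ be the constant value of $v_C$. If $C$ is open, let $u(C)=1$ exactly when $x_C>y_C$. Monotonicity can fail only for two open sets $C\subseteq C'$. These have the same part $B$, as otherwise $v_{C'}\equiv1$. Then $x_{C'}\ge x_C$ and $y_{C'}\le y_C$, so $u$ is monotone.

We apply (\ref{eq_ssi}) with $m$ in place of $k$. Setting $u(C)=0$ lowers only the terms of the members of $C$, each by $\omega_C\alpha_C/(a+a')$. Setting $u(C)=1$ lowers only the terms of the non-members, each by $\omega_C\beta_C/(b+b')$. Therefore
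\begin{equation}
\label{eq_cut1}
\loss(v,u)\le\sum_{C\text{ open}}\omega_C\min\{x_C,y_C\}.
\end{equation}

Next we bound $\varepsilon(v)$ from below. Let $C$ be open, and let $\theta$ be the pivot time of $v_C$. With probability $\omega_C$, the members of $C$ arrive first among $[m]$. The pivot of $v$ is then minor in each of the following cases.
\begin{itemize}
\item $U_{|C|}<\theta<U_{|C|+1}$.
\item $\theta<U_{|C|}$, and the last member $j$ of $C$ lies in $B$. Here $v_{C-j}\equiv0$.
\item $\theta>U_{|C|+1}$, and the first player $j$ of $[m]\setminus C$ lies in $(k,m]$. Here $v_{C+j}\equiv1$.
\end{itemize}
In each case $A$ is the set of major players preceding the pivot. So all these events, for all open $C$, are disjoint, and
\begin{equation}
\label{eq_cut2}
\varepsilon(v)\ge\sum_{C\text{ open}}\omega_C\Big(\pi_C+\frac{a'\alpha_C}{a+a'}+\frac{b'\beta_C}{b+b'}\Big).
\end{equation}

We compare (\ref{eq_cut1}) and (\ref{eq_cut2}) term by term and drop the index $C$. We may assume $\lambda:=\min\{x,y\}>0$. Then $a,b\ge1$, $\alpha\ge\lambda(a+a')/a$, and $\beta\ge\lambda(b+b')/b$. With $\kappa=\pi/\lambda$ and $\xi=a'/a+b'/b\ge s/k$, the bracket in (\ref{eq_cut2}) is at least $\lambda(\kappa+\xi)$. Lemma~\ref{lem_profile}(1) and $\alpha+\beta+\pi=1$ give
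$$
m+1\le(a+a')(b+b')\,\pi\Big(\frac1\alpha+\frac1\beta+\frac\pi{\alpha\beta}\Big)\le ab\,\kappa\,(2+\xi+\kappa).
$$
If $\kappa+\xi<(s+2)/k$, then $\kappa<2/k$. Since $ab\le k^2/4$, the right hand side would be smaller than $k+1+s/2\le m+1$, a contradiction. So the bracket is at least $\lambda(s+2)/k$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main} for $P=\SSI$]
Take $v'$ from Lemma~\ref{lem_compress} with $t>s$, so that $\varepsilon(v')\le\varepsilon(v)+\eta$. Applying Lemma~\ref{lem_cut} to $v'$ gives $u\in\Sg_{k+s}$ with
$$
\loss(v,u)\le\loss(v,v')+\loss(v',u)\le\eta+\frac k{s+2}\big(\varepsilon(v)+\eta\big).
$$
Since $\Sg_{k+s}$ is finite, we may let $\eta\to0$.
\end{proof}

\section{A family of weighted games and lower bounds}
\label{sec_lower}
The two theorems of this section hold against all simple games of the given size, however they are constructed. They rest on gaps in the range of the two indices.

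\begin{definition}
For $1\le l<n$, let $v_{l,n}$ be the weighted game with quota $n-l$ in which the players in $[l]$ have weight $n-l$ and the players in $(l,n]$ have weight $1$. Let $T_{l,n}$ be the total power of the players in $(l,n]$.
\end{definition}

A player of weight $1$ is the pivot exactly if all $n-l$ of them arrive first. So $T_{l,n}=\binom nl^{-1}$ for $P=\SSI$. For $P=\nBz$ we have $T_{1,n}=(n-1)/(2^{n-1}+n-2)$.

\begin{lemma}
\label{lem_gap}
Let $u\in\Sg_m$, and let $P=\SSI$ and $1\le l\le m/2$, or $P=\nBz$ and $l=1<m$. Then $\sum_{i>l}P_i(u)$ is either $0$ or at least $T_{l,m}$.
\end{lemma}
\begin{proof}
By \cite[Theorem~2]{Ku18}, a player who is not a dictator has normalized Banzhaf power at most $(2^{m-1}-1)/(2^{m-1}+m-2)$. This is the claim for $\nBz$.

Let $P=\SSI$; the case $l=1$ is \cite[Theorem~1]{Ku18}. If the sum is positive, then $T\mapsto u(A\cup T)$ is a simple game on $(l,m]$ for some $A\subseteq[l]$. Put $a=|A|$. With probability $\binom la^{-1}$, the members of $A$ come first within $[l]$. Fix such an order of $[l]$ and any order of $(l,m]$. The pivot $j$ of the reduced game has $x$ predecessors and $y$ successors in $(l,m]$, where $x+y=m-l-1\ge l-1$. Of the $\binom ml$ equally likely interleavings of the two orders,
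$$
\binom{a+x}a\binom{l-a+y}{l-a}
$$
place exactly $a$ members of $[l]$ before $j$, and these make $j$ the pivot of $u$. Since $x\ge l-a$ or $y\ge a$, this number is at least $\binom la$. So the pivot lies in $(l,m]$ with probability at least $\binom ml^{-1}$.
\end{proof}

\begin{theorem}
\label{thm_exact}
Let $P=\SSI$, $k\ge2$, $l=\lfloor k/2\rfloor$, and $v=v_{l,k+1}$. Then $\varepsilon(v)>0$ and
$$
\Vert\SSI(u)-\SSI(v)\Vert_1\ge(2l+2)\,\varepsilon(v)\qquad\text{for all }u\in\Sg_k.
$$
Hence, for each class in Theorem~\ref{thm_ssi}, the best constant equals $k+2$ for even $k$ and lies in $[k+1,k+2]$ for odd $k$.
\end{theorem}
\begin{proof}
Each of the $k+1-l$ players of weight $1$ has power $\varepsilon=\varepsilon(v)$. From $(k+1-l)\binom{k+1}l=(k+1)\binom kl$ we get $T_{l,k}=(k+1)\varepsilon$. If the players outside $[l]$ have no power in $u$, then by (\ref{eq_tv}) the distance is at least $2(k+1-l)\varepsilon\ge2(l+1)\varepsilon$. Otherwise, by Lemma~\ref{lem_gap}, the set $(l,k]$ has power at least $(k+1)\varepsilon$ in $u$. In $v$ it has power $(k-l)\varepsilon$, so the distance is again at least $2(l+1)\varepsilon$.
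\end{proof}

We turn to the inverse problem. Let $R^P(k,s)$ be the least $R$ such that $d_{k+s}(\sigma)\le R\,d_\infty(\sigma)$ for all power distributions $\sigma$ supported on $[k]$. Theorem~\ref{thm_inverse} says that $R^P(k,s)\le1+f^P(k,s)$.

\begin{theorem}
\label{thm_lower}
Let $k\ge2$ and $s\ge0$.
\begin{enumerate}
\item[(1)] If $k+s\ge4$, then $R^{\nBz}(k,s)\ge1+\dfrac{k-1}{s+2}$.
\item[(2)] For each integer $1\le l\le k/2$ we have $R^{\SSI}(k,s)\ge1+\dfrac{k-l}{s+\lceil(k+s)/l\rceil}$.
\item[(3)] If $k$ is even, then $\frac{k+1}2\le R^{\SSI}(k,0)\le\frac{k+2}2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $m=k+s$, and let $l=1$ in case (1). Suppose that $n>m$ satisfies $T_{l,m}\ge2T_{l,n}$. Let $\sigma$ agree with $P(v_{l,n})$ on $[l]$ and divide $T_{l,n}$ equally among $(l,k]$. Then
$$
d_\infty(\sigma)\le\Vert P(v_{l,n})-\sigma\Vert_1=2\,T_{l,n}\,\frac{n-k}{n-l}.
$$
In every game of $\Sg_m$, the players outside $[l]$ have total power $0$ or at least $2T_{l,n}$. Thus $d_m(\sigma)\ge2T_{l,n}$, and
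$$
R^P(k,s)\ge\frac{n-l}{n-k}=1+\frac{k-l}{n-k}.
$$
For (1) take $n=m+2$. The condition $T_{1,m}\ge2T_{1,m+2}$ is equivalent to $2^m(m-3)\ge m^2-m-4$, which holds for $m\ge4$. For (2) take $n=m+\lceil m/l\rceil$. Then $\binom nl/\binom ml\ge(n/m)^l\ge(1+1/l)^l\ge2$.

For (3) let $k=2l$, and take $v$ and $\varepsilon$ from Theorem~\ref{thm_exact}. Let $\sigma$ divide $\frac12T_{l,k}=(l+\frac12)\varepsilon$ equally among $(l,k]$ and the rest equally among $[l]$. Then $\sigma_i\ge\SSI_i(v)$ for all $i\le k$, so $d_\infty(\sigma)\le2\varepsilon$. Lemma~\ref{lem_gap} gives $d_k(\sigma)\ge(k+1)\varepsilon$. The upper bound is Theorem~\ref{thm_inverse}.
\end{proof}

\begin{corollary}
For both indices, $R^P(k,s)-1=(1+o(1))\,k/s$ as $\min\{k,s\}\to\infty$. For all $k,s\ge2$ we have
$$
\frac k{4s+6}\le R^P(k,s)-1\le\frac ks.
$$
\end{corollary}
\begin{proof}
The upper bounds come from Theorem~\ref{thm_inverse}, and the lower bounds for $\nBz$ from Theorem~\ref{thm_lower}(1). For $\SSI$ we use Theorem~\ref{thm_lower}(2). With $l=\lceil k/\sqrt{\min\{k,s\}}\,\rceil$ we have $l=o(k)$ and $(k+s)/l\le\sqrt s+s/\sqrt k=o(s)$. With $l=\lfloor k/2\rfloor$ we have $k-l\ge k/2$ and $\lceil(k+s)/l\rceil\le s+3$.
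\end{proof}

Finally, we show that Theorem~\ref{thm_ssi} cannot be obtained by the $k$-rounding of \cite{AE10,Ku16}, which declares $A$ winning exactly if $\mu(v_A)>\frac12$. The example belongs to the parametric family of \cite{Ku16}.

\begin{lemma}
Let $P=\SSI$ and $k\ge2$. Suppose that the $k$-rounding $u$ of every weighted game $v$ satisfies $\Vert\SSI(u)-\SSI(v)\Vert_1\le c\,\varepsilon(v)$ whenever $u$ is simple. Then $c\ge2(2^k-1)/k$.
\end{lemma}
\begin{proof}
Take $2t$ minor players of weight $1$, give player $k$ weight $2t$ and the players in $[k-1]$ weight $3t$, and use the quota $3t$. The $k$-rounding is $[1;1,\dots,1]$, in which player $k$ has power $1/k$. The arrival time $\theta$ of the $t$th minor player tends to $\frac12$ in probability as $t\to\infty$. Hence $\varepsilon(v)=\E[\theta(1-\theta)^{k-1}]\to2^{-k}$ and $\SSI_k(v)=\E[(1-\theta)^k]/k\to2^{-k}/k$. Now apply (\ref{eq_tv}).
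\end{proof}

\section{Conclusion and future work}
\label{sec_conclusion}
For simple games and targets supported on $k$ players, restricting the inverse problem to $s$ auxiliary players costs a relative error of asymptotically $k/s$ in the worst case, for both the normalized Banzhaf and the Shapley-Shubik index. Without auxiliary players, the factor $k+2$ that follows from \cite{Ku16} for the Banzhaf index cannot be lowered below $(k+1)/2$ for $k\ge4$.

For $s\ge1$ our constructions are not guaranteed to preserve weightedness. The lower bounds of Theorem~\ref{thm_lower} hold within weighted games too, because the examples are weighted, but we do not know whether the upper bounds do. The exact constant in Theorem~\ref{thm_ssi} for odd $k\ge3$ and the exact values of $R^P(k,s)$ also remain open.

\appendix
\section{Details for the two technical lemmas}
\label{sec_details}

\begin{proof}[Proof of Lemma~\ref{lem_profile}]
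If $g$ is constant, both sides of both inequalities vanish. So let $g$ be simple. Then $F=F_g$ is the distribution function of $\theta$. Comparing the densities of $U_a$ and $U_{a+1}$ with that of $Z$, and using $\pi=\E\big[\binom ha\theta^a(1-\theta)^b\big]$, we obtain
\begin{equation}
\label{eq_beta}
\alpha=\frac a{h+1}\,\E\frac{F(Z)}Z,\qquad\beta=\frac b{h+1}\,\E\frac{1-F(Z)}{1-Z},\qquad\pi=\frac{\E F'(Z)}{h+1}.
\end{equation}
These formulas hold for every smooth distribution function $F$ with $F(0)=0$ and $F(1)=1$, also if $a=0$ or $b=0$.

Every monotone game satisfies the Moore-Shannon inequality $p(1-p)F'(p)\ge F(p)(1-F(p))$, see \cite{MS56,BES61}. Equivalently, $\frac{F(p)}{1-F(p)}\cdot\frac{1-p}p$ is nondecreasing on $(0,1)$. For
$$
G(p)=\frac{\lambda p}{\lambda p+1-p}
$$
the corresponding expression is the constant $\lambda$. Since $0<z<1$, we can choose $\lambda>0$ with $\E G(Z)=z$. Then there is $p_0\in(0,1)$ with $F\le G$ on $(0,p_0)$ and $F\ge G$ on $(p_0,1)$. Consequently,
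$$
\E\Big[(F-G)(Z)\Big(\frac1Z-\frac1{p_0}\Big)\Big]\le0\qquad\text{and}\qquad\E\Big[(G-F)(Z)\Big(\frac1{1-Z}-\frac1{1-p_0}\Big)\Big]\le0.
$$
So replacing $F$ by $G$ keeps $z$ and does not decrease $\alpha$ or $\beta$. Hence it does not increase $\pi=1-\alpha-\beta$, and it suffices to prove both inequalities for $G$.

Put $Y=1/(\lambda Z+1-Z)$. Then $z=\lambda\E[ZY]$ and $1-z=\E[(1-Z)Y]$, and (\ref{eq_beta}) becomes
$$
\alpha=\frac{\lambda a\,\E Y}{h+1},\qquad\beta=\frac{b\,\E Y}{h+1},\qquad\pi=\frac{\lambda\,\E[Y^2]}{h+1}.
$$
Now (1) follows from $(\E Y)^2\le\E[Y^2]$. For (2) let $X=a(1-Z)+bZ$. Two applications of the Cauchy-Schwarz inequality give
$$
(1-z)\alpha+z\beta=\frac\lambda{h+1}\,\E Y\cdot\E[XY]\le\pi\sqrt{\E[X^2]}.
$$
With $D=a-b$ we have $X=\frac h2-D(Z-\frac12)$, $\E Z-\frac12=\frac D{2(h+2)}$, and $\operatorname{Var}Z\le\frac1{4(h+3)}$. Since $D^2\le h^2$ and $h\ge1$, it follows that
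\[
\E[X^2]\le\frac{h^2}4+\frac{D^2}{4(h+2)}\Big(-2h+\frac{D^2}{h+2}+1\Big)\le\frac{h^2}4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_cross}]
We use the Kruskal-Katona theorem \cite{Kr63,Ka68} in the following form. Order the $r$-subsets of $[n]$ by letting $S$ precede $T$ if the least element of their symmetric difference lies in $S$. For $r<r'\le n$, among all families of $r$-sets of a given size, the initial segment minimizes the number of $r'$-sets that contain a member of the family.

Let $H=F_g-F_L$. Following the approach of \cite{EKL19}, we first show that $H(p)>0$ implies $H(p')\ge0$ for $0<p<p'<1$. Add null players so that both games are defined on $[n]$, with the $t$ players of $L$ coming first. Put $r=\lfloor pn\rfloor$ and $r'=\lfloor p'n\rfloor$. As $n\to\infty$, the proportions of winning $r$-sets tend to $F_g(p)$ and $F_L(p)$, and likewise for $r'$ and $p'$. So for large $n$ the game $g$ has more winning $r$-sets than $L$. The winning $r$-sets of $L$ form an initial segment. Once $r\ge t$, every winning $r'$-set of $L$ contains one of them. Hence $g$ has at least as many winning $r'$-sets as $L$, and $H(p')\ge0$.

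Now assume $\E H(U_a)\ge0$. If $H\ge0$ throughout, there is nothing to prove. Otherwise $H$ takes both signs, so there is $p_0\in(0,1)$ with $H\le0$ on $(0,p_0)$ and $H\ge0$ on $(p_0,1)$. The ratio $\phi(p)$ of the densities of $U_c$ and $U_a$ is a positive multiple of $(p/(1-p))^{c-a}$, and hence nondecreasing. Therefore
\[
\E H(U_c)=\E\big[H(U_a)\phi(U_a)\big]\ge\phi(p_0)\,\E H(U_a)\ge0.\qedhere
\]
\end{proof}

\end{document}
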